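\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{problem}{Problem}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{counter}{Counterexample}
\newcommand{\T}{\mathcal{T}}

\begin{document}

\title{The doubly exponential cost of replacing merge-friendly configuration systems by unconstrained variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dynamic programming in valuation algebras is usually stated for variable systems, where every tuple of a Cartesian product is admissible. Roca-Lacostena and Cerquides extended it to merge-friendly configuration systems, and remarked that some configuration systems have no equivalent variable system.

We determine how much this extension can gain. Take a join tree over a distributive lattice with at most $N$ configurations per node, and encode its compatible configurations by unconstrained variables. We construct merge-friendly systems for which every encoding needs a table with $2^{2^{\Omega(\sqrt N)}}$ entries. We then prove that every merge-friendly system has an encoding on the same tree with tables of $2^{2^{O(N^5)}}$ entries, however large the tree is. When mergers are unique, the worst case is exactly $2^{N-1}$. Without merge-friendliness there is no bound in terms of $N$, even for the 3-colorings of a tree.
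\end{abstract}

\section{Introduction}

Dynamic programming finds a solution by processing one table at each node of a join tree, so its cost is governed by the size of the largest table. Shenoy \cite{Shenoy} and Pouly and Kohlas \cite{PK} gave axiomatic treatments in which tables are indexed by tuples of values of variables. In 2014, Roca-Lacostena and Cerquides \cite{RC} stated their \textsc{Collect+Extend} algorithm for merge-friendly configuration systems, which need not be Cartesian products. They pointed out that a configuration system may have no equivalent variable system, but did not measure the difference. Their later work with Pouly \cite{RCP} returns to variables. Kohlas \cite{K17,K18} develops local computation and solution construction on families of compatible frames.

It is natural to ask whether a suitable choice of variables always recovers tables of about the same size. Answers are known in special cases. A linear code on a path has generators that achieve the minimal table sizes \cite{KS}, while on a tree such generators may not exist \cite{FG}. Beyersdorff et al.\ \cite{B} study the generation of words from independent bits, with each letter depending on boundedly many of them. They show that this is possible for strongly connected automata and impossible for the words with exactly one 1. We know of no earlier bound for general merge-friendly systems.

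Let $N$ be the largest number of configurations at a node of a join tree over a distributive lattice. We prove the following.
\begin{enumerate}
\item For some merge-friendly systems, every encoding by unconstrained variables needs a table of size $2^{2^{\Omega(\sqrt N)}}$ (Theorem \ref{thm:lower}).
\item Every merge-friendly system has such an encoding, on the same tree, with tables of size $2^{2^{O(N^5)}}$ (Theorem \ref{thm:upper}).
\item If mergers are unique, the worst case is exactly $2^{N-1}$ (Theorem \ref{thm:unique}). If merge-friendliness is dropped, there is no bound even for $N=6$ (Counterexample \ref{cnt:colors}).
\end{enumerate}
The word ``unconstrained'' matters. If valuations may be used to forbid tuples, one variable per node and one constraint per edge simulate any join tree. Our results compare the two kinds of configuration space themselves, independently of the valuations placed on them.

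\section{Background}

In this section we recall the definitions of \cite{RC} that we need, and then state the encoding problem.

\paragraph{Configuration systems.}
Let $D$ be a lattice with bottom $\bot$ and top $\top$. A \emph{configuration system} has a set $\Gamma_s$ for each $s\in D$, with $|\Gamma_\bot|=1$, and a surjective projection $\Gamma_t\to\Gamma_s$, $\mathbf x\mapsto\mathbf x_s$, for each $s\le t$. As is implicit in \cite{RC}, projections compose and the projection from $s$ to $s$ is the identity. A \emph{merger} of several configurations is a configuration on the join of their domains that projects to each of them. If it exists, they are \emph{compatible}. The system is \emph{merge-friendly} if $\mathbf x\in\Gamma_s$ and $\mathbf y\in\Gamma_t$ are compatible whenever $\mathbf x_{s\wedge t}=\mathbf y_{s\wedge t}$. Mergers need not be unique.

A \emph{variable system} is a finite set $U$ of variables with finite nonempty frames $\Omega_u$. For $X\subseteq U$ we write $\Omega_X=\prod_{u\in X}\Omega_u$, and $\xi^{\downarrow X}$ for the restriction of a tuple $\xi$ to $X$.

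\paragraph{Join trees and runs.}
A \emph{join tree} $\T$ is a finite tree with labels $\lambda(v)\in D$ such that $\lambda(u)\wedge\lambda(w)\le\lambda(v)$ whenever $v$ lies between $u$ and $w$. We fix a root $r$. We write $p(v)$ for the parent of $v$, $\T_v$ for the subtree rooted at $v$, and $u\preceq v$ when $v\in\T_u$. The elements of $Q_v=\Gamma_{\lambda(v)}$ are the \emph{states} of $v$, and $\max_v|Q_v|$ is the \emph{table size}. A \emph{run} is a family of states $x=(x_v)$ in which any two neighbors agree on the meet of their labels.

\begin{lem}\label{lem:runs}
In a merge-friendly system over a distributive lattice, a family of states is compatible if and only if it is a run.
\end{lem}
\begin{proof}
A compatible family is clearly a run. Conversely, list the nodes with parents before children. By distributivity and the join tree property, the meet of $\lambda(v)$ with the join of all earlier labels is $\lambda(v)\wedge\lambda(p(v))$. So the states of a run can be merged one at a time.
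\end{proof}

\subsection{The encoding problem}

\begin{defn}[Encoding]
An \emph{encoding} of $\T$ consists of a variable system $U$ and, for each node $v$, a set $X_v\subseteq U$ and a map $f_v:\Omega_{X_v}\to Q_v$, such that
\[
f(\xi)=\bigl(f_v(\xi^{\downarrow X_v})\bigr)_v
\]
maps $\Omega_U$ onto the set of compatible families. Its \emph{size} is $\max_v|\Omega_{X_v}|$. It \emph{respects} $\T$ if the same tree with the labels $X_v$ is a join tree.
\end{defn}

An encoding turns any functions $\phi_v$ on $Q_v$ into functions $\phi_v\circ f_v$ of ordinary variables. The two problems attain the same vectors of values. Hence an optimal tuple decodes to an optimal compatible family, however values are combined and ordered.

\begin{problem}
Given a join tree of table size at most $N$, how small an encoding can be guaranteed?
\end{problem}

\section{Configuration systems that need large encodings}

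We start with a way of building merge-friendly systems and use it to prove the doubly exponential lower bound. We close the section with a system that is not merge-friendly and admits no bound at all. Neither lower bound assumes that the encoding respects the tree.

\subsection{Merge-friendly systems from trees of relations}

Consider a finite tree with a finite set of states at each node and a relation on each edge. Let $L$ be the set of assignments that satisfy all the relations, and assume that each state occurs in some member of $L$. Then any consistent assignment to a connected set of nodes extends to a member of $L$. A relation $R$ is \emph{difunctional} if $aRb$, $a'Rb$ and $a'Rb'$ imply $aRb'$. Every relation of the form $g(a)=g'(b)$ is difunctional.

\begin{lem}\label{lem:realize}
Suppose that $L_{uw}=\{(x_u,x_w):x\in L\}$ is difunctional for all nodes $u,w$. Then the tree is a join tree of a merge-friendly system over a power set lattice, with the given states and with $L$ as its set of compatible families.
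\end{lem}
\begin{proof}
Let $\mathcal H$ consist of the empty set and the two sides of each edge. For $H\in\mathcal H$, let $\theta_H$ be the equivalence relation on $L$ of agreeing on $H$. We claim that these relations commute, that is, that each $\theta_H\circ\theta_K$ is symmetric. This composite relates $x$ to $x'$ when some member of $L$ agrees with $x$ on $H$ and with $x'$ on $K$.

If $H$ or $K$ is empty, that always holds. If they intersect, it holds exactly when $x$ and $x'$ agree on $H\cap K$. Otherwise let $u\in H$ and $w\in K$ be their closest nodes. The condition is then $(x_u,x'_w)\in L_{uw}$, which by difunctionality is equivalent to $(x'_u,x_w)\in L_{uw}$. This proves the claim.

For $S\subseteq\mathcal H$, let $\Theta_S$ be the composite of all $\theta_H$ with $H\notin S$. It is an equivalence relation, and we put $\Gamma_S=L/\Theta_S$ with the natural projections. Then $\Gamma_{\mathcal H}=L$ and $|\Gamma_\emptyset|=1$. The identity $\Theta_{S\cap S'}=\Theta_S\circ\Theta_{S'}$ says that the system is merge-friendly.

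Finally, put $\lambda(v)=\{H:v\notin H\}$. This is a join tree because each $H$ has a connected complement. The relation $\Theta_{\lambda(v)}$ preserves the state of $v$. Conversely, it relates any two members of $L$ with the same state at $v$, since we can replace one branch at $v$ at a time. So $\Gamma_{\lambda(v)}$ is the given set of states.
\end{proof}

\subsection{A doubly exponential lower bound}

\begin{thm}\label{thm:lower}
Let $h\ge2$ and $m=\lfloor\frac12(3/2)^h\rfloor$. There is a merge-friendly system over a power set lattice, with a join tree of table size $N=(h+1)(h+3)$, for which every encoding has size at least $2^{m/6}=2^{2^{\Omega(\sqrt N)}}$.
\end{thm}

The idea is to build a tree in which a deviation from a distinguished state can be undone along any one branch, but only along an exponentially small fraction of the branches at once.

\paragraph{Hubs and sieves.}
The root is a \emph{hub} of generation $0$. Each hub of generation less than $m$ is the \emph{entry} of $2^{m^2}$ \emph{sieves}. A sieve is a complete ternary tree of \emph{inner nodes} on levels $1,\dots,h$, whose top node is a child of the entry. Each node of level $h$ has three children. These are hubs of the next generation, and they are the $3^h$ \emph{exits} of the sieve.

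The states of a hub are $1,\dots,h,\infty$. The states of an inner node of level $j$ are the pairs $(e,s)$, where $e$ is a hub state and $s$ is either a number in $\{1,\dots,j-1\}$ or a triple of bits. The triple must have odd weight if $e=\infty$ and even weight otherwise. The table size is thus $(h+1)(h+3)$.

The \emph{mark} of a hub is its state. The mark of $(e,s)$ is $s$ if $s$ is a number, and $\infty$ if $s$ is a triple. A node of level $j$ \emph{passes} to its $i$th child
\[
\begin{cases}
s&\text{if $s$ is a number},\\
j&\text{if $s$ is a triple and }s_i=0,\\
\infty&\text{if $s$ is a triple and }s_i=1.
\end{cases}
\]
The edge relations require that each child of an inner node has the mark passed to it, and that $e$ equals the state of the entry throughout a sieve.

Any two bits of a triple can be prescribed, whatever $e$ is. By prescribing one bit per level, we see that every state of an entry can occur with every state of a given exit. It also follows that each state occurs in a member of $L$.

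\begin{lem}\label{lem:sieve}
For this tree, all the relations $L_{ww'}$ are difunctional.
\end{lem}
\begin{proof}
If the path from $w$ to $w'$ crosses a sieve from its entry to an exit, then $L_{ww'}$ is the full relation. Assume that it does not. If an end of the path is an inner node whose entry lies on the path, we may replace it by that entry, whose state it determines. Afterwards either $w=w'$, or both are inner nodes or exits of one sieve.

In the second case, let $u$ be the highest node of the path and let $j$ be its level. Two states can occur together only if they have the same $e$, when both nodes are inner, and satisfy the following condition.
\begin{itemize}
\item If $u\notin\{w,w'\}$, their marks have the same minimum with $j$.
\item If $u=w$, the mark of $w'$ and the mark that $w$ passes towards $w'$ have the same minimum with $j+1$. The case $u=w'$ is symmetric.
\end{itemize}
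These conditions are also sufficient, because the required marks are obtained by prescribing at most two bits in each of the other triples. So $L_{ww'}$ has the form $g(a)=g'(b)$.
\end{proof}

The proof below finds many disjoint sets of variables that affect one node, as in Nisan's block sensitivity \cite{Nisan}.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Lemmas \ref{lem:realize} and \ref{lem:sieve} provide the configuration system. Suppose that it has an encoding $f$ of size $T<2^{m/6}$.

We select a subtree from the top down. The root is \emph{active}. For each active hub $a$ of generation less than $m$, we choose one of its sieves, call its top node $t(a)$, and declare its exits active. To make the choice, let $U_a$ be the union of the sets $X_{t(a')}$ over the active hubs $a'$ strictly above $a$. A tuple on $U_a$ \emph{forces} a sieve of $a$ if all its completions give the triple $(1,1,1)$ to the top node of that sieve. There are at most $T^{m-1}<2^{m^2}$ tuples on $U_a$. So we can choose a sieve such that no tuple forces that sieve alone.

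Take a run in which the active hubs have state $\infty$, the chosen sieves carry $(1,1,1)$ everywhere, and the other sieves of active hubs carry $(1,0,0)$ at the top. Let $\xi$ be a preimage of this run. The tuple $\xi^{\downarrow U_a}$ forces no unchosen sieve of $a$, and therefore does not force the chosen one. Hence there is a tuple $\xi^a$ that gives $t(a)$ a triple containing $0$, and that differs from $\xi$ exactly on a set
\[
C_a\subseteq X_{t(a)}\setminus U_a .
\]
The sets $C_a$ along any path from the root are pairwise disjoint.

In the run $f(\xi^a)$, at least a third of the exits of the chosen sieve of $a$ have finite states. Moreover, if an entry has a finite state, every triple in its sieve contains a $0$. Then at most $2^h$ of the $3^h$ exits have state $\infty$.

Now follow a uniformly random path $a_0,\dots,a_m$ of active hubs. For each $i<m$, the hub $a_m$ has a finite state in $f(\xi^{a_i})$ with probability at least
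\[
\tfrac13\bigl(1-m(2/3)^h\bigr)\ge\tfrac16 .
\]
When this happens, $X_{a_m}$ meets $C_{a_i}$, because $a_m$ has state $\infty$ in $f(\xi)$. So for some path, $X_{a_m}$ meets at least $m/6$ of these disjoint sets. Their variables have at least two values each. This gives $T\ge2^{m/6}$, a contradiction.
\end{proof}

\subsection{Without merge-friendliness there is no bound}

The nondecreasing binary sequences have no encodings of bounded size, for the same reason as the words with exactly one 1 \cite{B}. In that example distant nodes constrain each other. On a tree, even a failure of merge-friendliness between nearby labels is enough.

For a tree $G$ and a set $S$ of its vertices, let $\Gamma_S$ consist of the restrictions to $S$ of the proper 3-colorings of $G$. The edges of $G$ are the labels of a join tree of table size $6$. Two states that agree on their common vertices are compatible, except possibly when their edges are disjoint and joined by a third edge. We use the well-known frozen colorings of a tree (see \cite{BW}).

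\begin{counter}\label{cnt:colors}
Let $h\ge1$ and $T=2^h$, and let $G$ be the complete tree of depth $h$ with $2T^h$ children per internal vertex. Its 3-colorings have no encoding of size at most $T$.
\end{counter}
\begin{proof}
Suppose that they have one, and discard the variables with a single value. The color of each vertex $a$ is a function of a set $X_a$ with $2^{|X_a|}\le|\Omega_{X_a}|\le T$. Call $X_w\cap X_a$ the \emph{trace} of a leaf $w$ at $a$. There are at most $T$ traces at $a$.

If the leaves of a complete $kT$-ary tree fall into $T$ classes, then choosing a most frequent class at each vertex, from the bottom up, gives a complete $k$-ary subtree with leaves in one class. Apply this to the traces at the root, then to those at its remaining children, and so on. We obtain a binary subtree of depth $h$ in which, for every vertex $a$, all leaves below $a$ have the same trace at $a$.

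Call a proper coloring \emph{frozen} if siblings in this subtree get different colors. Any proper coloring that agrees with a frozen one on the subtree's leaves below $a$ also agrees with it at $a$.

Fix a leaf $w$ of the subtree. Let $\xi,\xi'$ encode frozen colorings and agree on $X_w$, and let $a\preceq w$. Form the tuple that equals $\xi'$ on $X_a$ and $\xi$ elsewhere. The common trace at $a$ lies in $X_w$, so this tuple colors the subtree's leaves below $a$ as $\xi$ does. It colors $a$ as $\xi'$ does. Hence $\xi$ and $\xi'$ give $a$ the same color.

Thus, among frozen colorings, the values on $X_w$ determine the colors of the whole path to $w$. All $3\cdot2^h$ proper colorings of this path occur in frozen colorings, so $|\Omega_{X_w}|>T$, a contradiction.
\end{proof}

\section{Encoding every merge-friendly system}

In this section we show that the gap in Theorem \ref{thm:lower} cannot be more than doubly exponential. In particular, it cannot grow without bound with the tree.

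\begin{thm}\label{thm:upper}
In a merge-friendly system over a distributive lattice, every join tree $\T$ of table size at most $N$ has an encoding of size $2^{2^{O(N^5)}}$ that respects $\T$.
\end{thm}

The encoding has one variable per node, which proposes a state for that node. We will repair arbitrary proposals into a run, leaving runs unchanged, in such a way that each node consults only a fixed small set of its ancestors. This is a local reconstruction in the sense of \cite{SS}. We first cut the tree into blocks, then build maps that guide a run to a target, and finally give the repair algorithm.

\subsection{Reachability, critical nodes and blocks}

Everything below also applies to connected subtrees of $\T$, which are join trees themselves. We number the states of each node with integers from $[N]=\{1,\dots,N\}$, and put
\[
g=2^{N^2},\qquad M=2(g+2),\qquad d=(NM)^{N^2},\qquad\omega=2^{N+2}.
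\]

\paragraph{Reachability.}
For $u\preceq w$ and $s\in Q_u$, let $R_w(s)$ be the set of states of $w$ that agree with $s$ on $\lambda(u)\wedge\lambda(w)$. As $s$ varies, these sets form a partition $\Pi(u,w)$ of $Q_w$. For $u\preceq v\preceq w$ we have
\begin{equation}\label{eq:compose}
R_w(s)=\bigcup_{s'\in R_v(s)}R_w(s').
\end{equation}
The inclusion $\supseteq$ follows from the join tree property. For $\subseteq$, merge $s$ with the given state of $w$, lift the merger to $\Gamma_\top$, and project it to $\lambda(v)$.

By (\ref{eq:compose}), the partition $\Pi(v,w)$ refines $\Pi(u,w)$. If the two are equal, then $R_w(s')=R_w(s)$ for every $s'\in R_v(s)$. Furthermore, for $u,u'\preceq v\preceq w$,
\begin{equation}\label{eq:inherit}
\Pi(u,v)=\Pi(u',v)\quad\Longrightarrow\quad\Pi(u,w)=\Pi(u',w).
\end{equation}

\paragraph{Critical nodes.}
A non-root node $v\preceq w$ is \emph{critical for} $w$ if $\Pi(p(v),w)\ne\Pi(v,w)$. Each node has at most $N-1$ critical nodes. By (\ref{eq:inherit}), a node critical for $w$ is also critical for every node between itself and $w$.

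Color the nodes from the top down with $N$ colors, giving each node a color not used by its critical proper ancestors. Then the critical nodes of any node have distinct colors.

\paragraph{Blocks.}
The tree has \emph{grade} $k$ if $|\Pi(r,v)|\ge k$ for every node $v$ other than the root and the leaves. Every tree has grade $1$, and a tree of grade $N+1$ is a star centered at its root. We will use downward induction on the grade, in the spirit of factorization forests \cite{Simon,Colcombet}.

Given a tree of grade $k\le N$, we define \emph{gates} and \emph{blocks}. The root is a gate. The block $B_a$ of a gate $a$ consists of the nodes $w\in\T_a$ such that $|\Pi(a,v)|>k$ for all $v$ strictly between $a$ and $w$. The leaves of $B_a$ that are not leaves of $\T$ are gates, called the \emph{successors} of $a$.

Each block has grade $k+1$, and the blocks partition the edges. For a successor $b$ of $a$ we have $k\le|\Pi(r,b)|\le|\Pi(a,b)|\le k$. Therefore
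\begin{equation}\label{eq:gate}
\Pi(a,b)=\Pi(r,b),\qquad R_b(s)=R_b(y)\quad\text{for all }y\in Q_r,\ s\in R_a(y).
\end{equation}

\begin{defn}[Rule, width]
A \emph{rule} takes one input at each node, the input at the root being a state $y\in Q_r$, and returns a run $x$ with $x_r=y$. Each output $x_v$ may depend only on the inputs at nodes $u\preceq v$. Let $X_v$ consist of $v$ and those ancestors of $v$ on whose input some output in $\T_v$ depends. The \emph{width} of the rule is $\max_v|X_v|$.
\end{defn}

If each input of one rule is computed from the output of another rule at the same node, the width of the composite is at most the product of the two widths.

\subsection{Guiding a run to a target}

A \emph{request} at a non-root node $v$ is a set $q_v\subseteq Q_v$. A run $x$ \emph{honors} it if $x_v\in q_v$ or $R_v(x_{p(v)})\cap q_v=\emptyset$.

\begin{lem}\label{lem:guide}
Let $x$ be a run and let $\tau\subseteq Q_w$ meet $R_w(x_r)$. If $x$ honors the request $\{s\in Q_v:R_w(s)\cap\tau\ne\emptyset\}$ at every node $v$ critical for $w$, then $x_w\in\tau$.
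\end{lem}
\begin{proof}
We show that $R_w(x_v)$ meets $\tau$ for each $v$ on the path to $w$. At a non-critical node this set does not change. At a critical node, (\ref{eq:compose}) shows that the request can be met, so it is met. Finally, $R_w(x_w)=\{x_w\}$.
\end{proof}

\begin{lem}[Resetting]\label{lem:reset}
There are rules $Z_1,\dots,Z_g$, reading only the root state $y$, with the following property. For each node $w$ and each $\tau\subseteq Q_w$, there is an $i$ such that $Z_i(y)_w\in\tau$ whenever $R_w(y)$ meets $\tau$.
\end{lem}
\begin{proof}
Take one rule for each way of assigning a subset of $[N]$ to each color. At every non-root node, the rule chooses the least available state that honors the subset of its color. The critical nodes of $w$ have distinct colors, so some assignment gives them the requests of Lemma \ref{lem:guide}.
\end{proof}

When the requests are inputs, a rule that honors all of them may depend on its entire past. We avoid this by sharing the work among several rules. A \emph{controller} is a rule whose inputs at non-root nodes are requests. It \emph{serves} a set of nodes if it honors their requests on every input.

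\begin{lem}\label{lem:control}
On a tree of grade $k$, for each $t\ge0$, there is a list of $M^{t(N+1-k)}$ controllers of width at most $2^{N+3-k}-2$ such that any $t$ nodes critical for a common node are served by one of them.
\end{lem}
\begin{proof}
For $t=0$ use a rule that reads only $y$. For $k=N+1$ the tree is a star, and one controller of width $2$ serves all non-root nodes. So let $t\ge1$ and $k\le N$, and take lists for all the blocks by induction.

We first give each gate $a$ one of $g+2$ \emph{tags}, together with a set $A_a$ of at most $g+1$ \emph{busy} tags. Start with $A_r=\emptyset$. The tag of $a$ is any tag outside $A_a$. For $a\ne r$, the set $A_a$ will contain the tag of the predecessor of $a$. Give the other busy tags distinct \emph{indices} in $\{1,\dots,g\}$.

For a successor $b$ of $a$, let $\tau_b$ contain one state from each part of $\Pi(a,b)$. Let $i$ be provided by Lemma \ref{lem:reset} for $b$ and $\tau_b$ in $B_a$. Form $A_b$ from $A_a$ by adding the tag of $a$ and deleting the tag with index $i$, if there is one. If $|A_a|=g+1$, all indices are in use. Hence $|A_b|\le g+1$ in every case.

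A controller is now specified by a tag $\alpha$, a splitting $t=t_1+t_2$, and positions $i_1,i_2$ in the lists for $t_1,t_2$. Starting from the state $x_a$, it applies in $B_a$
\begin{itemize}
\item controller $i_1$ of the list for $t_1$, if $a$ has tag $\alpha$;
\item controller $i_2$ of the list for $t_2$, if the predecessor of $a$ has tag $\alpha$;
\item otherwise the rule $Z_i$, where $i$ is the index of $\alpha$ at $a$, or $1$ if it has none.
\end{itemize}
There are $(g+2)(t+1)M^{t(N-k)}\le M^{t(N+1-k)}$ such controllers, and we pad the list with repetitions.

If $\alpha\notin A_a$, then $x_a$ is a function of $y$ alone. Indeed, when $\alpha$ is deleted at $b$, equation (\ref{eq:gate}) makes $x_b$ the unique state of $\tau_b\cap R_b(y)$, and no request is read until a gate is tagged $\alpha$ again. So the dependence on earlier requests ends at every gate tagged $\alpha$. Between two such gates on a path, requests are read in only two blocks. Counting also $y$ and the node itself, the width is at most $2(2^{N+2-k}-2)+2=2^{N+3-k}-2$.

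Finally, let $C$ be a set of $t$ nodes critical for $w\in B_a\setminus\{a\}$. If $a=r$, use the tag of $r$ and $t_1=t$. Otherwise let $a'$ be the predecessor of $a$. By (\ref{eq:gate}) and (\ref{eq:inherit}), $\Pi(r,w)=\Pi(a',w)$, so $C$ lies strictly below $a'$. Its nodes in $B_{a'}$ are critical for $a$, and its other nodes lie in $B_a\setminus\{a\}$. Use the tag of $a'$ and controllers that serve these two sets.
\end{proof}

\begin{lem}[Steering]\label{lem:steer}
There are rules $G_1,\dots,G_d$ of width at most $\omega$, whose inputs are states, with the following property. For each node $w$ there is a $j$ such that $G_j(y,z)_w=z_w$ for every root state $y$ and every run $z$ with $z_w\in R_w(y)$. Here $z$ supplies the inputs at the non-root nodes.
\end{lem}
\begin{proof}
Lemma \ref{lem:control}, with $k=1$ and all $t<N$, gives at most $M^{N^2}$ controllers. Pair each with each of the at most $N^{N^2}$ ways of assigning a partition of $[N]$ to each color. The request at $v$ is the set of states in the same part as $z_v$.

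Given $w$, take a controller that serves its critical nodes. To the color of each critical node $v$, assign a partition that groups the states $s\in Q_v$ by the set $R_w(s)$. These sets are equal or disjoint, and $z_w\in R_w(z_v)$. So the request at $v$ is $\{s:z_w\in R_w(s)\}$, and Lemma \ref{lem:guide} applies with $\tau=\{z_w\}$.
\end{proof}

\subsection{The repair algorithm}

A \emph{repair rule} takes a proposed state $c_v\in Q_v$ at every node and returns $c$ whenever $c$ is a run.

We repair each block separately and keep a short watch list of gates, at which neighboring blocks may disagree. Roughly, the output follows the repaired blocks if no watched gate is faulty, and a default run otherwise. To stop watching a gate, we must steer the output back on the inputs where that gate is the only watched fault. Different gates give disjoint sets of such inputs. So we can try $d$ gates at once, each with its own steering rule, and one trial succeeds at each successor. The resetting rules then undo the effects of the failed trials.

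\begin{lem}\label{lem:repair}
Every tree of grade $k$ has a repair rule of width at most
\[
2\,(8Ng^2d^2\omega)^{N+1-k}.
\]
\end{lem}
\begin{proof}
On a star, keep $c_v$ if it lies in $R_v(c_r)$, and otherwise output the least state of that set. Now let $k\le N$, and suppose that each block has a repair rule of width at most $\ell$. We construct the rule separately for each value $y$ of $c_r$. Fix $y$ and a default run $o$ with $o_r=y$.

For a gate $a$, let $z^a$ be the repair of the proposals on $B_a$, where we first replace the root input $c_a$ by $o_a$ if $c_a\notin R_a(y)$. A successor $b$ of $a$ is \emph{faulty} if $z^a_b\ne z^b_b$. Whether a gate is faulty depends on at most $\ell$ inputs.

\emph{Invariants.} At each gate $a$ we keep a set $W_a$ of \emph{watched} gates $e\preceq a$ and a subset $P_a$ of \emph{pending} gates. Each pending gate $e$ carries a \emph{witness set}, which consists of gates $\preceq a$ and contains $e$. These sets depend on no input other than $y$. A pending gate \emph{fires} if it is the only faulty gate in its witness set. Starting from $W_r=P_r=\emptyset$, we maintain the following properties of the output $x$.
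\begin{enumerate}
\item[(I1)] If no gate of $W_a$ is faulty, then $x_a=z^a_a$.
\item[(I2)] If some gate of $W_a$ is faulty and no pending gate fires, then $x_a=o_a$.
\item[(I3)] Of any two pending gates, one is in the witness set of the other. Hence at most one fires.
\item[(I4)] For each pending gate there is a set of at most $\omega\ell$ inputs that determines $x_a$ whenever that gate fires.
\end{enumerate}

\emph{Processing a block.} Split $P_a$ into $g$ groups as evenly as possible. If $|W_a\setminus P_a|\ge d$, choose distinct \emph{trial} gates $e_1,\dots,e_d$ in $W_a\setminus P_a$. Otherwise there are no trials. On $B_a$, output
\begin{enumerate}
\item $z^a$, if no gate of $W_a$ is faulty;
\item $Z_i(x_a)$, if a pending gate in group $i$ fires;
\item $G_j(o_a,z^a)$, if $e_j$ is the only faulty gate of $W_a$;
\item $o$, in all remaining cases.
\end{enumerate}
The cases are mutually exclusive. By (I1) and (I2), each of these runs starts at $x_a$. So $x$ is a run, and each $x_v$ depends only on inputs at nodes $\preceq v$. If $c$ is a run, no gate is faulty and $x=c$.

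\emph{Passing to a successor $b$.} By (\ref{eq:gate}) and Lemmas \ref{lem:reset} and \ref{lem:steer}, there are $i$ and $j$, independent of the proposals, such that
\[
Z_i(s)_b=o_b\quad\text{for all }s\in R_a(y),\qquad G_j(o_a,z^a)_b=z^a_b .
\]
Put $W_b=(W_a\setminus\{e_j\})\cup\{b\}$, deleting nothing if there are no trials. The pending gates at $b$ are
\begin{itemize}
\item the gates of $P_a$ outside group $i$, with their old witness sets;
\item the trial gates other than $e_j$, with witness set $W_a$;
\item the gate $b$, with witness set $W_b$.
\end{itemize}

Property (I3) is immediate. Suppose that no gate of $W_b\setminus\{b\}$ is faulty. Then case 1 applied, or case 3 with $e_j$, so $x_b=z^a_b$. This gives (I1), and also (I4) for $b$. A newly pending trial gate $e_{j'}$ fires exactly in its instance of case 3, where $x_b=G_{j'}(o_a,z^a)_b$ depends on at most $\omega\ell$ inputs. When an older pending gate fires, $x_b$ is a fixed function of $x_a$. This proves (I4).

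Under the hypothesis of (I2) at $b$, the gate $b$ does not fire, so some gate of $W_b\setminus\{b\}$ is faulty. This excludes case 1, and case 3 with $e_j$. Since no pending gate fires, only case 2 with group $i$ and case 4 remain. Both give $x_b=o_b$, which proves (I2).

\emph{Width.} We have $|P_b|\le|P_a|-\lfloor|P_a|/g\rfloor+d$, and the right side is nondecreasing in $|P_a|$. By induction there are never more than $gd$ pending gates. The watch list grows only when there are no trials, that is, when $|W_a|<|P_a|+d$. So every watch list, and hence every witness set, has at most $(g+1)d$ gates.

Let $v\in B_a\setminus\{a\}$. We list four pieces of data and bound the number of inputs they require, apart from those strictly below $v$.
\begin{itemize}
\item Which gates of $W_a$ and of the witness sets at $a$ are faulty: $(gd+1)(g+1)d\ell$ inputs.
\item The run $z^a$ on $B_a\cap\T_v$: $\ell$ inputs, including that of $v$.
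\item The state $x_a$ when a pending gate fires: $gd\omega\ell$ inputs.
\item The $d$ runs $G_j(o_a,z^a)$ on $B_a\cap\T_v$: $d\omega\ell$ inputs.
\end{itemize}
These data determine $x$ on $B_a\cap\T_v$. Later blocks in $\T_v$ test only gates from the first item and gates in $\T_v$. So the same inputs, with those in $\T_v$, determine $x$ on all of $\T_v$. Their number is at most $7g^2d^2\omega\ell$. Taking the union over all $y$ and adding the root gives width at most $8Ng^2d^2\omega\ell$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Since $d=2^{O(N^4)}$, Lemma \ref{lem:repair} with $k=1$ gives a repair rule of width $\ell=2^{O(N^5)}$. Take one variable with frame $Q_v$ for each node $v$, and take the sets $X_v$ from the definition of width. The image of the rule is the set of runs, which by Lemma \ref{lem:runs} is the set of compatible families. The size of this encoding is at most $N^\ell$. Finally, $X_v\subseteq X_{p(v)}\cup\{v\}$, so each variable occurs in a connected set of nodes.
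\end{proof}

\subsection{Unique mergers}

One of the two exponentials disappears when compatible pairs have only one merger.

\begin{thm}\label{thm:unique}
In a merge-friendly system with unique mergers over a distributive lattice, every join tree $\T$ of table size at most $N$ has an encoding of size at most $2^{N-1}$ that respects $\T$. For each $N\ge2$, some such tree has no smaller encoding.
\end{thm}
\begin{proof}
Pass to the finite sublattice generated by $\bot$, $\top$ and the labels. For a join-irreducible element $q$, let $q_*$ be its unique lower cover. For each $\mathbf s\in\Gamma_{q_*}$, introduce a variable $(q,\mathbf s)$ whose frame is the set of configurations in $\Gamma_q$ that project to $\mathbf s$. Let $n(q,\mathbf s)$ be the size of this frame.

Given a domain $t$, list the join-irreducibles $q_1,q_2,\ldots\le t$ in an order that extends the lattice order. Put $t_0=\bot$ and $t_i=t_{i-1}\vee q_i$. By distributivity, $t_{i-1}\wedge q_i=(q_i)_*$. Merging along this chain shows that each tuple determines exactly one $\mathbf x\in\Gamma_t$ such that, for every join-irreducible $q\le t$, the variable $(q,\mathbf x_{q_*})$ has the value $\mathbf x_q$. By uniqueness, these configurations are projections of the one for $t=\top$. Every configuration arises in this way. So $X_v=\{(q,\mathbf s):q\le\lambda(v)\}$ gives an encoding that respects $\T$.

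Since projections are surjective, $|\Gamma_{t_i}|-|\Gamma_{t_{i-1}}|\ge\sum_{\mathbf s}(n(q_i,\mathbf s)-1)$. Thus the numbers $n(q,\mathbf s)-1$ sum to at most $N-1$ over $X_v$. As $n\le2^{n-1}$, we get $|\Omega_{X_v}|\le2^{N-1}$.

For the lower bound, take the complete binary tree with $2^{N-1}$ leaves. A domain is a set of internal vertices closed under taking ancestors. Its configurations are the vertices outside it whose proper ancestors all lie in it. A vertex projects to the first vertex on its path from the root that is outside the smaller domain. If two configurations agree on the meet, one of them equals that common projection, and the other is their unique merger.

Label each internal vertex with the set of its ancestors, including itself. This is a join tree of table size $N$. Each leaf is a state of its parent, and no compatible family contains two leaves. In an encoding of size $T$, a uniformly random tuple produces each leaf with probability at least $1/T$. Hence $T\ge2^{N-1}$.
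\end{proof}

\section{Conclusions}

Over distributive lattices, the tables of a merge-friendly configuration system can be doubly exponentially smaller than those of every encoding by unconstrained variables, and the gap is never more than doubly exponential. In particular, join trees of bounded table size always have encodings of bounded size. That conclusion fails without merge-friendliness.

We have not determined the polynomial in the top exponent, which lies between $\Omega(\sqrt N)$ and $O(N^5)$.

\end{document}
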